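# Smooth stochastic approximations: an entropy inequality and avoidance of unstable invariant sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stochastic approximation with Robbins–Monro step sizes is considered. It is assumed to be $C^\infty$ in the state near its limit set, and its iterates are assumed to have densities given the future noise. Two almost sure properties of bounded sample paths are proved, with no hyperbolicity or excitation assumption. First, the sum of the positive Lyapunov exponents of the path is at most the entropy of its limiting occupation measure. Second, a positive exponent forces part of that measure to be spread along unstable arcs that lie in the limit set. For invariant sets with a dominated splitting, this gives criteria for almost sure avoidance. On the Lorenz attractor, it identifies the limit of the time averages.

*Keywords:* Stochastic approximation, Morse decompositions, avoidance of traps, entropy, Lyapunov exponents.

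## 1. INTRODUCTION

This work asks which parts of the chain recurrent set a stochastic approximation can select. Teel et al. (2025) use Lyapunov functions to show that bounded solutions approach the Morse sets of every Morse decomposition, which recovers the chain recurrence conclusion of Benaïm et al. (2005). Limiting occupation measures are known to be invariant (Benaïm and Schreiber, 2000). Neither statement distinguishes a stable set from an unstable one.

We give two restrictions that apply to every $C^\infty$ mean field, in every dimension. They require noise that is smooth in the state and iterates that have densities. Almost surely, along a bounded sample path, 1) the exponential rate at which the iteration expands volumes, of any dimension, is at most the entropy of the limiting occupation measure, and 2) if the iteration expands some direction exponentially, then the limit set contains unstable arcs, and part of the occupation measure is absolutely continuous along them.

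Both properties can be used without knowledge of the sample path. A compact invariant set with a dominating, volume-expanding bundle is avoided if it contains no curve tangent to that bundle, or if its entropy is too small. Smooth stochastic gradient descent has no positive Lyapunov exponent, whatever the structure of the critical set. Paths that approach the Lorenz attractor are distributed according to its Sinai–Ruelle–Bowen (SRB) measure.

Earlier avoidance theorems treat particular geometries. Pemantle (1990) and Brandière and Duflo (1996) consider linearly unstable equilibria, Benaïm and Hirsch (1995) consider periodic orbits, and Benaïm (1999, Section 9) considers invariant subsets of normally repelling manifolds; see also Hsieh et al. (2021). These results allow general martingale noise but need it to excite an unstable direction. For equilibria, recent results dispense with uniform excitation by showing that the trapped points form a null set; see Muşat and Boumal (2026) and Qiu et al. (2026). We also argue through null sets, but we need no invariant manifold and allow the limit set to be fractal.

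Our approach draws on smooth ergodic theory. For the iterates of a single $C^\infty$ map, the entropy inequality is due to Burguet (2020). Versions with a dominated splitting appear in Catsigeras et al. (2015) and Crovisier et al. (2020), and a version for stationary small noise appears in Cowieson and Young (2005). The volume estimate is that of Yomdin (1987). The subdivision of curves in Section 4 is modeled on Burguet (2024), who constructs SRB measures for surface diffeomorphisms; see also Buzzi et al. (2023) and, in higher dimension, Ben Ovadia and Burguet (2025). Averaging length along unstable arcs goes back to Pesin and Sinai (1982).

Compared with those settings, a stochastic approximation is neither autonomous nor stationary, and its paths need not be shadowed by orbits. We therefore prove the required statements for arbitrary convergent sequences of maps, with no rate of convergence. We do not claim that every path converges to an attractor, and nothing is claimed about limit sets that meet the region where the dynamics are set-valued.

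## 2. A STOCHASTIC DIFFERENCE INCLUSION

As in Teel et al. (2025), consider
$$x^+-x\in h^+\widehat F(x,y^+),\qquad x\in\mathbb R^n, \tag{1}$$
driven by random vectors $\{\mathbf y_k\}_{k\ge1}$ and deterministic steps $h_k>0$ with
$$\sum_{k}h_k=\infty,\qquad \sum_k h_k^2<\infty. \tag{2}$$
Let $\mathcal F_k:=\sigma(\mathbf x_0,\mathbf y_1,\dots,\mathbf y_k)$ and $\tau_k:=h_1+\dots+h_k$. Fix a solution, that is, an adapted sequence with $\mathbf x_{k+1}-\mathbf x_k\in h_{k+1}\widehat F(\mathbf x_k,\mathbf y_{k+1})$.

*Assumption 1.* There is an open set $U\subset\mathbb R^n$ on which $\widehat F(x,y)=\{G(x,y)\}$, where $G$ is Borel and is $C^\infty$ in $x$. There is a $C^\infty$ vector field $F$ on $U$ such that, almost surely,
$$\mathbb E[G(x,\mathbf y_{k+1})\mid\mathcal F_k]=F(x)\qquad\forall x\in U,\ k\ge0.$$
For each compact $D\subset U$ and each $r$, the variables $\mathbb E[\|G(\cdot,\mathbf y_{k+1})\|^2_{C^r(D)}\mid\mathcal F_k]$ are bounded by a constant independent of $k$. □

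*Assumption 2.* For all sufficiently large $k$, the conditional law of $\mathbf x_k$ given $(\mathbf y_i)_{i>k}$ is almost surely absolutely continuous. □

Assumption 2 holds in two common situations.

- *Random initialization.* Here $U=\mathbb R^n$, and $\mathbf x_0$ has a density and is independent of the noise. Each map $x\mapsto x+h_kG(x,\mathbf y_k)$ has an almost everywhere nonsingular derivative, as happens when $h_k|D_xG|<1$. The noise may be degenerate, finitely supported, or absent.
- *Additive noise.* Here $\mathbf x_0,\mathbf y_1,\mathbf y_2,\dots$ are independent, and each $\mathbf x_k$, $k\ge1$, is a sum of two independent terms, one of which has a density. The initial condition is arbitrary.

Let $L$ be the set of accumulation points of $\{\mathbf x_k\}$. Let $\mathcal E$ be the event that $\{\mathbf x_k\}$ is bounded and $L\subset U$. Conditions for boundedness are given in (Teel et al., 2025, Theorem 1). We write $\phi_t$ for the flow of $F$ and $\mathbb B$ for the closed unit ball.

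Given $r$, call a map on $[0,1]^d$ a *unit map* if it is $C^r$ and its derivatives of orders $1,\dots,r$ have norm at most one. The main external tool is the Yomdin–Gromov lemma (Gromov, 1987; Burguet, 2008).

*Lemma 1.* For all $d,n,r$ there is a constant $C$ with the following property. If $P:[0,1]^d\to\mathbb R^n$ is polynomial of degree at most $r$, then $P^{-1}(\mathbb B)$ is covered by the images of at most $C$ unit maps $\psi:[0,1]^d\to[0,1]^d$ for which $P\circ\psi$ is a unit map.

## 3. ENTROPY BOUNDS FOR CONVERGENT SEQUENCES OF MAPS

This section and the next are deterministic.

*Assumption 3.* The maps $f,f_0,f_1,\dots$ are $C^\infty$ diffeomorphisms of $\mathbb R^n$ that equal the identity outside a closed ball $X$, and $f_j\to f$ in every $C^r$ norm. The number $K\ge2$ is larger than $\sup|Df|$ and $\sup|Df^{-1}|$. □

Let $T_0$ be the identity and define, for $x\in X$,
$$T_N:=f_{N-1}\circ\dots\circ f_0,\qquad \nu_N(x):=\frac1N\sum_{j=0}^{N-1}\delta_{T_jx}.$$
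Every weak accumulation point $\nu$ of $\nu_N(x)$ is $f$-invariant, because $f_j\to f$ uniformly. Its Kolmogorov–Sinai entropy is denoted by $\operatorname{ent}_f(\nu)$. For a matrix $A$, let
$$\|A\|_*:=\max_{0\le d\le n}|\wedge^dA|.$$
This is the product of the singular values of $A$ that exceed one.

Fix an integer $r\ge3$. In Sections 3 and 4, $C\ge1$ denotes constants that depend only on $n$ and $r$. Discarding finitely many $f_j$ does not affect limit measures or exponential growth rates, and diffeomorphisms preserve null sets. We may therefore assume that, for all $j$,
$$|Df_j|,\ |Df_j^{-1}|\le K,\qquad |D^sf_j|\le K'\quad(2\le s\le r),$$
where $K'$ depends only on $f$ and $r$. The number $\delta\in(0,1]$ is fixed and small, depending only on $n,r,K,K'$.

An *$N$-tube* is a set of the form
$$Z=\{x\in X:|T_jx-c_j|\le\delta\ \text{ for }0\le j\le N\},$$
with arbitrary $c_0,\dots,c_N\in\mathbb R^n$.

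*Lemma 2.* Every $N$-tube $Z$ satisfies
$$\int_Z\|DT_N(x)\|_*\,dx\le C\,(CK^{n/r})^N.$$

**Proof.** Let $g_j(w):=(f_j(c_j+\delta w)-c_{j+1})/\delta$. Since $\delta$ is small, $|D^sg_j|\le K$ for $1\le s\le r$.

Let $\sigma:[0,1]^d\to\mathbb R^n$ be a unit map, with $1\le d\le n$. Then $|D^r(g_j\circ\sigma)|\le CK$. Divide $[0,1]^d$ into at most $CK^{d/r}$ equal cubes and rescale each to $[0,1]^d$. The cubes can be taken small enough that, on each of them, $g_j\circ\sigma=P+R$, where $P$ is a Taylor polynomial of degree $r-1$ and the derivatives of $R$ of orders $0,\dots,r$ are bounded by one.

Where $g_j\circ\sigma\in\mathbb B$ we have $P/2\in\mathbb B$. Apply Lemma 1 to $P/2$. For the resulting maps $\psi$, the derivatives of $(P+R)\circ\psi$ of orders $1,\dots,r$ are bounded by $C$, and a further subdivision into a bounded number of cubes reduces this bound to one. Thus $(g_j\circ\sigma)^{-1}(\mathbb B)$ is covered by the images of at most $CK^{d/r}$ maps of class $C^r$ whose compositions with $g_j\circ\sigma$ are unit maps.

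Now let $\Pi$ be an affine $d$-plane parallel to a coordinate plane, with unit $d$-vector $e$. In the coordinates $(x-c_0)/\delta$, the set $Z\cap\Pi$ is covered by $2^d$ affine unit maps. Apply the preceding step for $j=0,\dots,N-1$. This covers $Z\cap\Pi$ by at most $2^d(CK^{d/r})^N$ charts whose compositions with $g_{N-1}\circ\dots\circ g_0$ are unit maps. A unit map has $d$-dimensional Jacobian at most one, so the area formula gives
$$\int_{Z\cap\Pi}|(\wedge^dDT_N)e|\le(2\delta)^d(CK^{d/r})^N.$$
Integrate over the parallel planes that meet $c_0+\delta\mathbb B$, and sum over $e$ and $d$. The term $d=0$ is the volume of $Z$. ■

For a set $W$ of probability measures on $X$, let $b_N(W)\ge1$ be the least positive number of $N$-tubes that cover $\{x:\nu_N(x)\in W\}$, and let
$$b(W):=\limsup_{N\to\infty}\frac1N\log b_N(W).$$
The next lemma adapts a counting argument of Bowen (1973).

*Lemma 3.* If $\nu$ is an $f$-invariant probability measure on $X$ and $\eta>0$, then $\nu$ has a weak neighborhood $W$ with $b(W)\le\operatorname{ent}_f(\nu)+\eta$.

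**Proof.** Put $a:=\operatorname{ent}_f(\nu)+\eta$. Choose a finite partition $\mathcal P$ of $X$ into sets of diameter less than $\delta/2$ whose boundaries in $X$ are $\nu$-null. Choose $q$ so that $\mathcal P^q:=\bigvee_{i<q}f^{-i}\mathcal P$ has Shannon entropy $H_\nu(\mathcal P^q)<qa$. The atoms of $\mathcal P^q$ have null boundaries, so the same inequality holds for all measures in a neighborhood $W$ of $\nu$.

Suppose that $\nu_N(x)\in W$. This measure is a convex combination of the empirical measures along the $q$ residue classes of $j$ modulo $q$. By concavity, one of these has Shannon entropy less than $qa$. Along that class, record the atom of $\mathcal P^q$ that contains $T_jx$. The result is a word of length $M\le N/q+1$ whose letter frequencies have entropy less than $qa$. There are at most $(M+1)^{|\mathcal P^q|}e^{Mqa}$ such words.

Choose a point $p$ in each atom. For all large $j$, uniformly in $x$, if $T_jx$ lies in the atom of $p$ then
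$$|T_{j+i}x-f^i(p)|\le\delta\qquad(0\le i<q).$$
Hence the residue class and the word determine $T_jx$ to within $\delta$ for all but a bounded number of indices $j\le N$. A finite $\delta$-net of $X$ handles the remaining indices. Therefore $b_N(W)$ is at most $e^{Na}$ times a polynomial in $N$. ■

*Proposition 1.* Under Assumption 3, Lebesgue almost every $x\in X$ has the following property. Whenever $N_l\to\infty$ and $\nu_{N_l}(x)\to\nu$,
$$\limsup_{l\to\infty}\frac1{N_l}\log\|DT_{N_l}(x)\|_*\le\operatorname{ent}_f(\nu)+\log(CK^{n/r}). \tag{3}$$

**Proof.** Let $W$ belong to a countable base for the weak topology, and let $\eta>0$ be rational. By Lemma 2 and Markov's inequality, the set of $x$ such that
$$\nu_N(x)\in W\quad\text{and}\quad\|DT_N(x)\|_*\ge e^{\eta N}b_N(W)(CK^{n/r})^N$$
has measure at most $Ce^{-\eta N}$. By the Borel–Cantelli lemma, almost every $x$ belongs to only finitely many of these sets, for every pair $(W,\eta)$. For such an $x$, the left side of (3) is at most $b(W)+\log(CK^{n/r})$ for every basic $W$ that contains $\nu$. Lemma 3 completes the proof. ■

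## 4. UNSTABLE ARCS FOR CONVERGENT SEQUENCES OF MAPS

### *4.1 Subdividing a short curve*

The *size* of a $C^r$ curve $\gamma:[0,1]\to\mathbb R^n$ is $\|\gamma'\|_\infty$. Call a nonconstant curve *regular* if
$$\|\gamma^{(s)}\|_\infty\le\tfrac12\|\gamma'\|_\infty\qquad(2\le s\le r).$$
A regular curve satisfies $|\gamma'|\ge\frac12\|\gamma'\|_\infty$ everywhere, and its direction $\gamma'/|\gamma'|$ is $1$-Lipschitz. Restrictions to subintervals are always reparametrized affinely by $[0,1]$. The restriction of a regular curve to an interval of length at most $1/2$ is regular.

*Lemma 4.* Let $\gamma$ be regular with size at most $\delta$. For each $j$, the interval $[0,1]$ can be partitioned into at most
$$A:=CK^{2/(r-1)}\log K$$
intervals of length at most $1/2$, on each of which $f_j\circ\gamma$ is regular.

**Proof.** Let $v:=(f_j\circ\gamma)'/\|\gamma'\|_\infty$. In the chain rule for $(f_j\circ\gamma)^{(r)}$, every term other than $Df_j\,\gamma^{(r)}$ contains at least two factors that are derivatives of $\gamma$. Since $\delta$ is small,
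$$\frac1{2K}\le|v|\le K,\qquad |v^{(r-1)}|\le\frac K2+CK'\delta\le K.$$
Divide $[0,1]$ into $\lceil(2K)^{2/(r-1)}\rceil$ equal intervals, and let $w$ be the restriction of $v$ to one of them. Then $|w^{(r-1)}|\le1/(4K)$. If $P$ is the Taylor polynomial of $w$ of degree $r-2$, the derivatives of $w-P$ of orders $0,\dots,r-1$ are bounded by $1/(4K)$. In particular,
$$\frac1{4K}\le|P|\le2K,\qquad |w|\ge\tfrac23|P|.$$

If the polynomial $|P|^2$ is not constant, cut at the points where it equals an integer power of $4$. This leaves at most $C\log K$ intervals. On each of them $M/2\le|P|\le M$, where $M\ge1/(4K)$ is the maximum of $|P|$ on that interval.

Rescale such an interval to $[0,1]$. By equivalence of norms on polynomials of bounded degree, the derivatives of $P$ are bounded by $CM$. Hence
$$|w^{(s)}|\le C\min|w|\qquad(1\le s\le r-1).$$
A final subdivision into $\lceil2C\rceil$ equal parts replaces $C$ by $1/2$. On each part, the derivative of the restriction of $f_j\circ\gamma$ is a constant multiple of $w$. That restriction is therefore regular. ■

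### *4.2 Averaging over long pieces*

Let $\Gamma$ be the set of $C^1$ curves $\gamma:[0,1]\to X$ such that
$$\delta/8\le|\gamma'|\le\delta,\qquad \operatorname{Lip}(\gamma')\le\delta, \tag{4a}$$
$$\operatorname{Lip}(f^{-i}\circ\gamma)\le2^{-i}\delta\qquad\forall i\ge0. \tag{4b}$$
It is compact in the $C^1$ topology. Let $m_\gamma$ and $\widehat m_\gamma$ be the images of Lebesgue measure on $[0,1]$ under $\gamma$ and under $(\gamma,\gamma'/|\gamma'|)$, respectively. For a unit vector $e$, let $\widehat\nu_N(x,e)$ be the empirical measure of the pairs
$$\left(T_jx,\ \frac{DT_j(x)e}{|DT_j(x)e|}\right),\qquad 0\le j<N.$$

*Proposition 2.* Under Assumption 3, for each unit vector $e$, Lebesgue almost every $x\in X$ has the following property. Whenever $N_l\to\infty$, $\widehat\nu_{N_l}(x,e)\to\widehat\nu$, and
$$\limsup_{l\to\infty}\frac1{N_l}\log|DT_{N_l}(x)e|>\log\big(CK^{3/(r-1)}\log K\big), \tag{5}$$
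there is a measure $Q$ on $\Gamma$, with mass in $[1/r,1]$, such that $\widehat\nu\ge\int\widehat m_\gamma\,dQ(\gamma)$.

We will apply Fubini's theorem to the exceptional sets in Propositions 1 and 2. Each is the set where a sequence of Borel functions, namely an empirical measure paired with a growth rate, has an accumulation point in a fixed Borel set. Indeed, entropy is a Borel function of the measure, and the conclusion of Proposition 2 defines a closed set of measures $\widehat\nu$. The exceptional sets are therefore analytic, and hence universally measurable. This remains true when the $f_j$ depend measurably on a parameter.

**Proof.** By Fubini's theorem, it suffices to consider almost every point of a segment $\sigma:[0,1]\to X$ that has direction $e$ and length at most $\delta$. Put $\sigma_j:=T_j\circ\sigma$.

*Partitions.* We construct nested interval partitions $\mathcal I_j$ of $[0,1]$ such that $\sigma_j$ is regular, with size at most $\delta$, on each element of $\mathcal I_j$. Start with $\mathcal I_0=\{[0,1]\}$.

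Given an element of $\mathcal I_j$, subdivide it by Lemma 4. On each new interval, $\sigma_{j+1}$ has some size $s\le K\delta/2$. If $s\le\delta$, keep the interval and call it *unmarked*. Otherwise divide it into $\lceil s/\delta\rceil\le K$ equal parts and call these *marked*. On a marked interval the curve is regular with size in $[\delta/4,\delta]$, so it satisfies (4a).

Every interval has at most $A$ unmarked children and at most $AK$ marked children. Every child is at most half as long as its parent. For $u$ outside the countable set of endpoints, let $I_j(u)$ be the element of $\mathcal I_j$ that contains $u$, and let $\gamma_{j,u}$ be the restriction of $\sigma_j$ to it.

*Growth forces frequent marks.* Let $B_N$ be the set of $u$ for which at most $N/r$ of the intervals $I_1(u),\dots,I_N(u)$ are marked. It is a union of at most $(2AK^{1/r})^N$ elements of $\mathcal I_N$, where the factor $2^N$ bounds the number of patterns of marks. Consequently,
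$$\int_{B_N}|\sigma_N'(u)|\,du\le\delta\,(2AK^{1/r})^N.$$
By Markov's inequality and the Borel–Cantelli lemma, for almost every $u$ and all large $N$,
$$|\sigma_N'(u)|>(4AK^{1/r})^N\quad\Longrightarrow\quad u\notin B_N. \tag{6}$$
Choose the constant in (5) so that its right side is at least $\log(4AK^{1/r})$.

*Marked points are equidistributed in their intervals.* Let $\xi$ be a Lipschitz function of a point of $X$ and a unit vector. Define
$$Y_j(u):=\mathbf 1\big(I_j(u)\text{ is marked}\big)\left[\xi\left(\sigma_j(u),\frac{\sigma_j'(u)}{|\sigma_j'(u)|}\right)-\int\xi\,d\widehat m_{\gamma_{j,u}}\right].$$
On each element of $\mathcal I_{j+i}$, the function $Y_{j+i}$ has mean zero, while $Y_j$ oscillates by at most $2^{1-i}\operatorname{Lip}(\xi)$. Hence $\int Y_jY_{j+i}=O(2^{-i})$ uniformly in $j$, and
$$\int_0^1\Big(\sum_{j<N}Y_j\Big)^2du=O(N).$$
Chebyshev's inequality along the squares, together with boundedness of the $Y_j$, gives
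$$\frac1N\sum_{j<N}Y_j(u)\to0\qquad\text{for almost every }u. \tag{7}$$
Using a countable dense family of functions $\xi$, we obtain one null set outside which (7) holds for all continuous $\xi$.

*Passing to the limit.* Fix $u$ that satisfies (6) and (7), and suppose that (5) holds at $x=\sigma(u)$. Pass to a subsequence that realizes the upper limit. Let $Q_l$ put mass $1/N_l$ at $\gamma_{j,u}$ for each $j<N_l$ such that $I_j(u)$ is marked. The curves in $X$ that satisfy (4a) form a compact set, so a subsequence of $Q_l$ converges to a measure $Q$. By (6), its mass is in $[1/r,1]$. Applying (7) to nonnegative $\xi$ gives $\widehat\nu\ge\int\widehat m_\gamma\,dQ$.

Each $\gamma$ in the support of $Q$ is a limit of curves $\gamma_{j,u}$ with $j\to\infty$. Since $|I_j(u)|\le2^{-i}|I_{j-i}(u)|$,
$$\operatorname{Lip}\big(f_{j-i}^{-1}\circ\dots\circ f_{j-1}^{-1}\circ\gamma_{j,u}\big)\le2^{-i}\delta.$$
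Letting $j\to\infty$ gives (4b). ■

## 5. ASYMPTOTIC PROPERTIES OF THE STOCHASTIC APPROXIMATION

We return to (1). Its occupation measures are
$$\mu_k:=\frac1{\tau_k}\sum_{i<k}h_{i+1}\delta_{\mathbf x_i}.$$
By (2) and Assumption 1, $h_{k+1}D_xG(\mathbf x_k,\mathbf y_{k+1})\to0$ almost surely on $\mathcal E$. Hence, for $k_0$ large enough, the variational equation
$$J_{k+1}=\big(I+h_{k+1}D_xG(\mathbf x_k,\mathbf y_{k+1})\big)J_k,\qquad J_{k_0}=I,$$
defines invertible matrices. The matrix $J_k$ is the derivative of $\mathbf x_k$ with respect to $\mathbf x_{k_0}$, with the noise held fixed. Set
$$\chi_k:=\frac{\log|J_k|}{\tau_k},\qquad \Sigma_k:=\frac{\log\|J_k\|_*}{\tau_k}.$$
These are the largest finite-time Lyapunov exponent of the path and the sum of the positive ones. Changing $k_0$ changes them by $o(1)$.

For a $\phi$-invariant measure $\mu$, write $\operatorname{ent}(\mu):=\operatorname{ent}_{\phi_1}(\mu)$. An *unstable arc* is a $C^1$ curve $\gamma:[0,1]\to U$ with nonvanishing derivative such that the length of $\phi_{-t}\circ\gamma$ tends to zero exponentially as $t\to\infty$.

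The main result is the following.

*Theorem 1.* Suppose that (2) and Assumptions 1–2 hold. Then, almost surely on $\mathcal E$, the following statements hold for every subsequence $\{k_l\}$ along which $\mu_k$ converges weakly. The limit $\mu$ is invariant and is carried by $L$, and:

1) $\displaystyle\limsup_{l\to\infty}\Sigma_{k_l}\le\operatorname{ent}(\mu)$;

2) if $\displaystyle\limsup_{l\to\infty}\chi_{k_l}>0$, then there is a nonzero finite measure $Q$, carried by unstable arcs contained in $L$, such that
$$\mu\ge\int m_\gamma\,dQ(\gamma).$$

The proof needs convergence of the iteration to the flow together with all derivatives. This is the only step that uses the martingale structure of the noise.

*Lemma 5.* Suppose that (2) and Assumption 1 hold with $U=\mathbb R^n$, and that all the fields $G(\cdot,y)$ vanish outside a fixed ball. Let $\Phi_{k,m}$ be the random map that advances (1) from index $k$ to index $m\ge k$. Then, almost surely, for all $r$ and $S$,
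$$\lim_{k\to\infty}\ \sup_{m:\ 0\le\tau_m-\tau_k\le S}\ \|\Phi_{k,m}-\phi_{\tau_m-\tau_k}\|_{C^r}=0. \tag{8}$$

**Proof.** Write $G_i:=G(\cdot,\mathbf y_i)$. For each $r$, the series
$$\sum_ih_i\big(\|G_i\|_{C^r}-\mathbb E[\|G_i\|_{C^r}\mid\mathcal F_{i-1}]\big)$$
is an $L^2$-bounded martingale, so it converges almost surely. Therefore $\sum_{k<i\le m}h_i\|G_i\|_{C^r}$ is bounded over all the windows in (8). The chain rule, the discrete Gronwall inequality and induction on the order then bound every derivative of $\Phi_{k,m}$ uniformly over these windows.

The series $\sum_ih_i(G_i-F)$ is an $L^2$-bounded martingale in a Sobolev space $H^s(\mathbb R^n)$ with integer $s>n/2+1$. Its tails $R_i:=\sum_{j>i}h_j(G_j-F)$ thus tend to zero in $C^1$, almost surely. For any $x$, the points $x_i:=\Phi_{k,i}(x)$ satisfy
$$x_m-x_k-\sum_{i=k}^{m-1}h_{i+1}F(x_i)=R_k(x_k)-R_m(x_m)+\sum_{i=k}^{m-1}\big[R_{i+1}(x_{i+1})-R_{i+1}(x_i)\big].$$
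The norm of the right side is at most
$$\sup_{i\ge k}\|R_i\|_{C^1}\Big(2+\sum_{k<i\le m}h_i\|G_i\|_{C^0}\Big),$$
which tends to zero uniformly in $x$ and $m$. Since $F$ is Lipschitz and $h_i\to0$, Gronwall's inequality gives (8) for $r=0$. The interpolation inequality $\|D^su\|_\infty^2\le c_{n,s}\|u\|_\infty\|D^{2s}u\|_\infty$ gives it for all $r$. ■

**Proof (of Theorem 1).** *Localization.* Choose increasing compact sets $D_i\subset U$ whose interiors exhaust $U$. Choose smooth cutoffs $\zeta_i$, compactly supported in $U$ and equal to one near $D_i$. Almost surely on $\mathcal E$, there are $i$ and arbitrarily large $k_0$ such that $\mathbf x_k\in D_i$ for all $k\ge k_0$ and
$$h_k\sup_x|D_x(\zeta_iG)(x,\mathbf y_k)|<1\qquad\forall k>k_0. \tag{9}$$
There are countably many pairs $(i,k_0)$, so we fix one, with $k_0$ large enough for Assumption 2. Replace $G$ and $F$ by $\zeta_iG$ and $\zeta_iF$. On the event under consideration, this changes neither the path after $k_0$ nor the matrices $J_k$. Let $X$ be a closed ball containing the support of $\zeta_i$, and let $\ell:=\sup|DF|$.

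*Reduction to a sequence of maps.* Fix a noise sequence for which (8) and (9) hold. For an integer $S\ge1$, define
$$m_j:=\min\{k\ge k_0:\tau_k\ge\tau_{k_0}+jS\},\qquad f_j:=\Phi_{m_j,m_{j+1}}.$$
By (9), the $f_j$ are diffeomorphisms. By (8), Assumption 3 holds with $f=\phi_S$ and $K=2e^{\ell S}$.

Apply Propositions 1 and 2 for all $S$, all $r$ and all coordinate vectors $e$. The union of the exceptional sets is Lebesgue null and depends only on $(\mathbf y_k)_{k>k_0}$. By Assumption 2 and Fubini's theorem, $x:=\mathbf x_{k_0}$ almost surely lies outside it. Fix such a sample path. Its limit set $L$ is invariant, by (8).

Suppose that $\mu_{k_l}\to\mu$. Since $\tau_k\to\infty$, the measure $\mu$ is carried by $L$. Let $N_l$ be the largest $N$ with $m_N\le k_l$. Then $\tau_{k_l}/N_l\to S$. By (8), $J_{k_l}$ and $DT_{N_l}(x)$ differ by a factor that is bounded and has a bounded inverse.

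Along any further subsequence on which $\nu_{N_l}(x)\to\nu$, the convergence (8) also gives
$$\mu=\frac1S\int_0^S(\phi_t)_*\nu\,dt. \tag{10}$$
Thus $\mu$ is invariant. All the measures $(\phi_t)_*\nu$ have the same entropy for $\phi_S$. The entropy of an average of invariant measures is the average of their entropies, by the ergodic decomposition formula (Walters, 1982, Theorem 8.4). Hence $\operatorname{ent}_{\phi_S}(\nu)=S\operatorname{ent}(\mu)$.

*Item 1.* Take the further subsequence so that it also realizes $\limsup_l\Sigma_{k_l}$. Proposition 1 gives
$$\limsup_{l\to\infty}\Sigma_{k_l}\le\operatorname{ent}(\mu)+\frac{\log(2^{n/r}C)}S+\frac{n\ell}r.$$
The constant $C$ does not depend on $S$. Let $S\to\infty$ and then $r\to\infty$.

*Item 2.* Pass to a subsequence with $\chi_{k_l}\to a>0$. Choose $r$ with $3\ell/(r-1)<a$. For every sufficiently large $S$, the right side of (5) is then less than $aS$. Along a further subsequence, one coordinate vector $e$ satisfies
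$$|DT_{N_l}(x)e|\ge|DT_{N_l}(x)|/\sqrt n, \tag{11}$$
and $\widehat\nu_{N_l}(x,e)$ converges. Proposition 2, projected to $X$, gives $\nu\ge\int m_\gamma\,dQ_0$ for a nonzero measure $Q_0$ on $\Gamma$.

Let $Q$ be the image of $Q_0\otimes dt/S$ under $(\gamma,t)\mapsto\phi_t\circ\gamma$, $t\in[0,S]$. By (10), $\mu\ge\int m_\gamma\,dQ$. Since $\mu$ is carried by the closed set $L$, $Q$-almost every curve lies in $L$. There the localized and original flows agree, so (4) shows that these curves are unstable arcs. ■

*Corollary 1.* Under the assumptions of Theorem 1, suppose that $F=-\nabla V$ for a smooth function $V$, or that $n\le2$. Then $|J_k|\le e^{o(\tau_k)}$ almost surely on $\mathcal E$. In particular, $|J_k|\le k^{o(1)}$ when $h_k=c/k$.

**Proof.** By Poincaré recurrence, invariant measures of a gradient flow are carried by equilibria, so they have zero entropy. Planar flows also have zero entropy (Young, 1977). Every subsequence of $\{\mu_k\}$ has a convergent subsequence, and $\chi_k\le\Sigma_k$. Apply item 1 of Theorem 1. ■

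For comparison, the worst-case bound for nonconvex losses with $\ell$-Lipschitz gradients is $e^{\ell\tau_k}$. That bound underlies the stability analysis of Hardt et al. (2016).

Recall that an *SRB measure* is an invariant probability measure that has a positive Lyapunov exponent almost everywhere and has absolutely continuous conditional measures on unstable manifolds.

*Corollary 2.* If $n=3$, then in item 2 of Theorem 1 the measure $\mu$ dominates a positive multiple of an SRB measure.

**Proof.** We use three facts from Pesin theory (Ledrappier and Young, 1985; Barreira and Pesin, 2007).

- For $\mu$-almost every $x$, the points whose backward orbits approach that of $x$ exponentially form an immersed manifold $W(x)$. Its dimension $u(x)$ is the number of positive exponents at $x$.
- An ergodic measure of a three-dimensional flow with $u\ge2$ is carried by an equilibrium or a periodic orbit.
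- Where $u=1$, absolute continuity of the conditional measures is equivalent to vanishing on the family $\mathcal N$ of Borel sets that meet each $W(x)$ in a set of zero length.

Put $\rho:=\int m_\gamma\,dQ\le\mu$. An unstable arc lies in $W(x)$ for each of its points $x$. It contains at most one point that is an equilibrium or is periodic, since two distinct such points cannot be backward asymptotic. Hence $u=1$ holds $\rho$-almost everywhere, and $\rho$ vanishes on $\mathcal N$.

The restriction of $\mu$ to $\{u=1\}$ splits uniquely into a part carried by a set in $\mathcal N$ and a part $\mu'$ that vanishes on $\mathcal N$. The flow preserves $\mathcal N$, so $\mu'$ is invariant. Finally, $\mu'\ge\rho\ne0$. ■

## 6. INVARIANT SETS THAT ARE AVOIDED

We now bound the exponents of the path from below in terms of the mean field alone. A *dominated splitting* over a compact invariant set $\Lambda\subset U$ is a continuous, $D\phi_t$-invariant splitting $\mathbb R^n=E_x\oplus E'_x$, with $E$ of constant dimension $d\ge1$, such that for some $c,\lambda>0$,
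$$\big|D\phi_t(x)|_{E'_x}\big|\cdot\big|(D\phi_t(x)|_{E_x})^{-1}\big|\le ce^{-\lambda t}\qquad\forall x\in\Lambda,\ t\ge0. \tag{12}$$
Neither bundle is required to expand or contract. With $\pi_x$ the orthogonal projection onto $E_x$, define
$$\operatorname{div}_EF(x):=\operatorname{trace}(\pi_xDF(x)\pi_x).$$
Its integral along an orbit segment is the logarithm of the factor by which the flow expands $d$-dimensional volume in $E$.

*Theorem 2.* Suppose that (2) and Assumptions 1–2 hold. Then, almost surely on $\mathcal E$, every dominated splitting over $L$ and every accumulation point $\mu$ of $\{\mu_k\}$ satisfy
$$\operatorname{ent}(\mu)\ge\int\operatorname{div}_EF\,d\mu. \tag{13}$$
If the right side is positive, then $L$ contains an unstable arc that is everywhere tangent to $E$.

**Proof.** Fix a sample path as in the proof of Theorem 1, and let $\mu_{k_l}\to\mu$. Take $S$ so large that $ce^{-\lambda S}\le1/2$. Let $z_j:=T_jx$, and let $p_j$ be a nearest point of $L$ to $z_j$. Then
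$$\phi_S(p_j)-p_{j+1}\to0,\qquad Df_j(z_j)-D\phi_S(p_j)\to0.$$
Write $Df_j(z_j)$ in the splittings at $p_j$ and $p_{j+1}$. Its off-diagonal blocks tend to zero. Its diagonal blocks, $A_j$ on $E$ and $B_j$ on $E'$, are bounded and have bounded inverses for large $j$, and
$$|B_j||A_j^{-1}|\le\tfrac12+o(1).$$

The *slope* of a vector is the norm of its $E'$-component divided by the norm of its $E$-component. For $j$ beyond some $j_1$, a vector of slope $s\le1$ is mapped to one of slope at most $\frac23s+\varepsilon_j$, where $\varepsilon_j\le\frac13$ and $\varepsilon_j\to0$. Thus a slope that is at most one at some time $j\ge j_1$ tends to zero thereafter.

In particular, the successive images of $E_{p_{j_1}}$ approach $E_{p_j}$. The logarithm of their volume expansion at step $j$ is therefore
$$\int_0^S\operatorname{div}_EF(\phi_t(p_j))\,dt+o(1).$$
Summing over $j$ and using (10) gives
$$\liminf_{l\to\infty}\Sigma_{k_l}\ge\int\operatorname{div}_EF\,d\mu.$$
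Item 1 of Theorem 1 now gives (13).

Suppose that the integral is positive. Since $\Sigma_k\le n\max\{\chi_k,0\}$, item 2 of Theorem 1 applies. Increase $S$ if necessary, and let $e$ be the vector in (11).

Assume that $DT_j(x)e$ has slope greater than one for all $j\ge j_1$. Then its $E'$-component grows at step $j$ by a factor of at most $|B_j|+o(1)$. The $E$-component of a vector of slope at most one grows by a factor of at least $|A_j^{-1}|^{-1}-o(1)$. Hence $|DT_j(x)e|/|DT_j(x)|\to0$, which contradicts (11).

So the slope of $DT_j(x)e$ tends to zero. The measure $\widehat\nu$ of Proposition 2 is then carried by the closed set $\{(p,v):p\in L,\ v\in E_p\}$. Since $\widehat\nu\ge\int\widehat m_\gamma\,dQ_0$, almost every arc for $Q_0$ lies in $L$ and is tangent to $E$. ■

*Corollary 3.* Suppose that (2) and Assumptions 1–2 hold. Let $\Lambda\subset U$ be a compact invariant set with a dominated splitting. Then $\mathbb P(\operatorname{dist}(\mathbf x_k,\Lambda)\to0)=0$ under either of the following conditions:

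1) $\operatorname{ent}(\mu)<\int\operatorname{div}_EF\,d\mu$ for every invariant probability measure $\mu$ on $\Lambda$;

2) $\int\operatorname{div}_EF\,d\mu>0$ for every such $\mu$, and $\Lambda$ contains no nonconstant $C^1$ curve tangent to $E$.

**Proof.** Convergence to $\Lambda$ implies that $\mathcal E$ occurs and $L\subset\Lambda$. Any accumulation point of $\{\mu_k\}$ then contradicts Theorem 2. ■

Condition 2 covers linearly unstable equilibria and periodic orbits. It also covers compact invariant subsets of any submanifold whose tangent spaces meet an expanding, dominating bundle $E$ only at zero, whatever the dynamics inside the submanifold. The condition itself does not require $\Lambda$ to lie in a manifold, and it permits neutral or expanding directions in $E'$. Condition 1 holds, for example, for every hyperbolic basic set that is not an attractor (Bowen and Ruelle, 1975, Theorem 5.6).

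In the setting of (Teel et al., 2025, Theorem 2), the increments of the solution tend to zero, so each sample path approaches a single Morse set. Under Assumptions 1–2, every Morse set covered by Corollary 3 can therefore be deleted from the conclusion of that theorem.

Theorem 2 also determines time averages on some sets that are not avoided. A *singular hyperbolic attractor* in $\mathbb R^3$ is a transitive attractor with hyperbolic equilibria and a dominated splitting in which $E'$ is a uniformly contracted line and area in $E$ is uniformly expanded. It carries a unique physical measure $\mu^*$, which is an SRB measure (Araújo et al., 2009). The classical Lorenz attractor is an example (Tucker, 2002).

*Corollary 4.* Suppose that (2) and Assumptions 1–2 hold, and let $\Lambda\subset U\subset\mathbb R^3$ be a singular hyperbolic attractor. Then $\mu_k\to\mu^*$ almost surely on the event that $\mathbf x_k$ approaches $\Lambda$.

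**Proof.** The point mass at an equilibrium has zero entropy and $\int\operatorname{div}_EF>0$. Any other ergodic measure on $\Lambda$ has one negative exponent, one zero exponent, and the positive exponent $\int\operatorname{div}_EF$. By Ruelle's inequality, its entropy is at most that exponent, and equality holds only for an SRB measure (Ledrappier and Young, 1985). An ergodic SRB measure with these exponents is physical (Barreira and Pesin, 2007), so it equals $\mu^*$. By ergodic decomposition, $\mu^*$ is the only invariant probability measure on $\Lambda$ that can satisfy (13). ■

The case without noise is included. With a random initial condition as in Section 2, the Euler scheme with steps satisfying (2) has the exact Lorenz time averages almost surely on the event that it approaches the attractor.

Finally, the exponents of the path in Theorem 1 cannot be replaced by those of the measure $\mu$. The classical figure-eight attractor shows this; compare Cowieson and Young (2005). Let
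$$H(u,v):=\frac{v^2-u^2}2+\frac{u^4}4,\qquad F:=(\partial_vH,-\partial_uH)-H\nabla H.$$
Then $\dot H=-H|\nabla H|^2$, so $\{H=0\}$ is asymptotically stable. It attracts the Euler scheme from nearby points when the steps are small. Its only invariant probability measure is the point mass at the saddle $(0,0)$, which has exponent one and entropy zero. By Corollary 1, almost every such path nevertheless has no positive exponent.
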